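# Accelerating Probabilistic Loops: Polynomial-Time Assertion Violation Analysis for Flat Counter Programs of Fixed Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Template methods bound the probability that a probabilistic program violates an assertion without unrolling its loops. We show that for *flat counter programs* the probability itself can be computed to any precision without unrolling. These programs have no nested loops, and each loop adds a random vector from a finite list to integer variables while a conjunction of linear inequalities holds. Linear tests and affine assignments may occur between loops. We fix the *shape* of the program (control graph, coefficient matrices and increments) and give its constants in binary.

When the increment probabilities are bounded away from zero, we obtain, in deterministic time polynomial in $k$ and the input length, (i) a piecewise-polynomial summary of any loop with error $2^{-k}$, symbolic in its bounds over a given range, and (ii) the violation probability with absolute error $2^{-k}$. For programs that satisfy an explicit regularity condition we obtain (iii) the violation probability with *relative* error $2^{-k}$, although it may be doubly exponentially small. Consequently, the number of $n$-step lattice excursions in a fixed rational cone can be computed with relative error $2^{-k}$ in time polynomial in $k$ and $\log n$, under standard non-degeneracy assumptions. Exact comparison with $1/2$ is undecidable for a single fixed loop.

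## 1. Introduction

***Assertion Violation Analysis.*** Quantitative assertion violation analysis (QAVA) asks how likely a probabilistic program is to fail an assertion. Following work based on concentration inequalities [2, 3], Wang, Sun, Fu, Chatterjee and Goharshady [1] synthesize exponential pre and post fixed-points by convex and linear programming. Their method handles extremely small probabilities, and a large loop bound enters it only as a coefficient.

***From Bounds to Digits.*** The completeness theorem of [1] finds a near-optimal bound within a template. It does not determine the probability. Explicit state exploration does, but a loop bound $n$ then costs a power of $n$, which is exponential in the input length. We ask whether the probability can be computed in time polynomial in $\log n$ and in the number of digits wanted.

***Loop Acceleration.*** For deterministic counter loops the corresponding task is solved by acceleration [4, 5]. A convex guard holds along a straight run if it holds at both ends. This fails for random increments, where one must count the lattice paths that stay in a polyhedron. Already in two dimensions, such counts need not satisfy any linear recurrence with polynomial coefficients [20].

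***Our Contributions.*** All algorithms below are deterministic and concern a fixed shape. Let $p_{\min}$ be the least probability of an increment.

- In Section 4, we prove that the kernel of a counter loop is locally within $2^{-k}$ of a low-degree polynomial, jointly in the guard constants and the numbers of increments.
- In Section 5, we compute this approximation and compose it along a flat program. This gives the violation probability with absolute error $2^{-k}$, in time polynomial in $k$, the input length and $1/p_{\min}$ (Theorem 6). No invariant or termination assumption is needed.
- In Section 6, we compute the *logarithm* of the violation probability of a regular program within $2^{-k}$ in polynomial time (Theorem 8). We apply this to lattice walks in cones (Corollary 9).
- In Section 7, we show that exact comparison is undecidable, and that relative precision without regularity is PSPACE-hard.

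***Novelty.*** To our knowledge, these are the first algorithms for multi-dimensional loops with general polyhedral guards that are polynomial in both the bit-length of the constants and the number of digits. The main step is Theorem 3. It cuts a typical surviving run into few pieces that do not feel the guard, and distributes any small change of the parameters over these pieces.

***Limitations.*** (a) The degree of the running time depends on the shape and is large. We report no implementation. (b) Loop bodies may branch probabilistically but not on data, since data-dependent branching simulates two-counter machines. (c) Regularity excludes very thin guards and violations that need extreme increment frequencies.

## 2. Preliminaries

***Probabilistic Transition Systems.*** We use the model of [1] with integer variables and no sampling variables. There are finitely many locations, including an initial, a terminal and a violation location. A transition has a source, a guard and a list of *forks*. Each fork has a positive rational probability, a target and an update. Guards are conjunctions of linear inequalities with integer coefficients, and the guards at each non-final location partition the valuations. We write $\mathrm{vpf}$ for the probability of reaching the violation location from the initial state.

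***Flat Counter Programs.*** Such a system is a *flat counter program* if its locations can be ordered so that every fork is one of the following:

- a *forward fork*, which leads to a later location and applies an integer affine map;
- an *increment*, which returns to its source and adds a constant integer vector.

The increments at a location must all belong to one transition, called a *loop*, and must not all be zero. A loop may also contain forward forks.

***Shapes.*** The *input* consists of the initial valuation, the probabilities, and the constant terms of guards and forward updates, all in binary. Everything else is the *shape*. Constants $C$ and $O(\cdot)$ depend only on the shape, and in Section 6 also on the regularity constant. The norm $\|\cdot\|$ is the maximum norm. Vector inequalities are coordinatewise, and $\sigma(z)=\sum_s z_s$.

***Loop Kernels.*** Let $A\in\mathbb Z^{h\times m}$ have nonzero rows $a_i$. A *path* for $w\in\mathbb N^m$ is a sequence $0=X_0,\dots,X_t=w$ whose differences are standard unit vectors, so $t=\sigma(w)$. For $\alpha\in\mathbb Z^h$, the *slacks* at a point $z$ are the entries of $\alpha-Az$. A path is *admissible* if all slacks along it are positive. For a positive vector $p$, define
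$$G^p(\alpha,w)=\prod_s p_s^{w_s}\cdot\#\{\text{admissible paths for }w\}.$$
Put $\beta=\alpha-Aw$. We call $(\alpha,w)$ *feasible* if $w\ge0$ and $\alpha,\beta\ge1$.

Suppose that a loop has guard $Bx\le b$, that its increments are the columns of $S$, and that it is entered at $x$. Then $A=BS$ and $\alpha=b+\mathbf 1-Bx$, and $w$ counts the increments used. Zero rows of $BS$ are deleted, since they need only be tested on entry.

***Routes.*** A *route* $R$ is a sequence of forward forks from the initial to the violation location. For each loop it meets, it also specifies either that no increment is taken, or which increment is taken last. There are $O(1)$ routes.

For the $j$-th loop of the second kind, let $w_j$ count all increments but the last, and let $w=(w_j)_j$. The valuations on entry to each loop, before its last increment, and before each forward fork are affine functions of the vectors $S_jw_j$. Requiring the appropriate guards at these valuations, and $w\ge0$, defines a polyhedron $\mathcal P_R$ whose matrix depends only on the shape. Let $\pi_R$ be the product of the probabilities of the forks named in $R$, and let $p_j$ list the increment probabilities of loop $j$. Then
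$$\mathrm{vpf}=\sum_R\pi_RZ_R,\qquad Z_R=\sum_{w\in\mathcal P_R\text{ integral}}\ \prod_jG_j^{p_j}(\alpha_j(w),w_j).\tag{1}$$

We use two known results on integer points.

**Lemma 1** ([6], [7, Lemmas 3.1 and 3.3])**.** *In fixed dimension, the sum of a rational polynomial over the integer points of a rational polytope is computable in time polynomial in the degree and the encoding length.*

Congruence conditions with a fixed modulus can be added by enumerating residues.

**Lemma 2** ([8])**.** *For each integer matrix $E$ there is $C$ with the following property. If $x$ is real, $Ex\le f$, and $Ex'\le f'$ has an integer solution, then it has one with $\|x'-x\|\le C(1+\|f-f'\|)$.*

## 3. Illustration and Motivating Examples

### 3.1 A Long Race

This is the tortoise-hare race of [1], with the finish line at $n$.

```
x := floor(2n/5); y := 0
while x < n and y < n:
    (x,y) += (1,2) or (1,0), each with probability 1/2
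assert x >= n
```

The violation probability is $e^{-\Theta(n)}$. If $n$ has a hundred digits, no feasible absolute precision separates it from zero. Section 6 therefore first changes the probabilities so that violating runs become fairly likely, and then computes the remaining factor.

### 3.2 A Guard Set by an Earlier Loop

```
i := 0; y := 0
while i < n:
    (i,y) += (1,0) or (1,1), each with probability 1/2
x := a
while 1 <= x and x <= y:
    x += 2 with probability 1/3, else x -= 1
assert x <= 0
```

The second loop runs in an interval of random width. Solving it separately for every likely width takes exponential time. We need one summary that is symbolic in the width, which is why $\alpha$ is an argument of the kernel.

## 4. A Piecewise-Polynomial Approach to QAVA

Fix $A$ and a probability vector $q$. Write $\bar z=z-\sigma(z)q$ for the deviation of $z$ from its mean.

***Gauges.*** A *circuit* is a minimal linearly dependent set of rows of $A$. For each circuit fix an integer vector $c$ with that support and $c^{\mathsf T}A=0$. The value $c\cdot(\alpha-Az)=c\cdot\alpha$ does not depend on $z$. In Section 3.2 it measures the width of the interval. The *gauges* are the linear forms $\alpha_i$, $\beta_i$, $c\cdot\alpha$ and $\sigma(w)$.

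***Closeness.*** Let $Q$ be a common denominator for the inverses of all invertible $m\times m$ matrices formed from rows of $A$ and of the identity. A feasible point $(\alpha',w')$ is *$M$-close* to $(\alpha,w)$ if

- the two points are congruent modulo $Q$;
- $|f(\alpha',w')-f(\alpha,w)|\le|f(\alpha,w)|/M$ for each gauge $f$;
- $\|\bar w'-\bar w\|\le\sqrt{\sigma(w)}/M$.

**Theorem 3** (Proof in Appendix A)**.** *Let $L$ be an integer that is sufficiently large in terms of $A$. Let $M=L^{17h+50}$ and $q\ge1/L$. For every feasible $(\alpha,w)$ with $\sigma(w)\le2^L$, some real polynomial of degree at most $L^{19}$ is within $2^{-L}$ of $G^q$ at all points $M$-close to $(\alpha,w)$.*

*Proof Sketch.* At distance $r$ from the boundary, the next $r^2/L^4$ steps are almost unaffected by the guard. A typical surviving path consists of at most $L^{17}+1$ pieces of this kind. When the parameters change, we move the end points of the pieces by integer vectors that are linear in the change and nearly preserve all slacks. Each piece has a multinomial probability, which is analytic in its end points. ∎

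## 5. Algorithmic Approaches to Absolute Precision

### 5.1 Accelerating One Loop

Let $a$ bound the absolute values of the entries of $A$. For $T\ge2$, let $\Omega_T$ consist of the feasible points with $\sigma(w)\le T$ and $\alpha_i+a\sigma(w)\le T$ for all $i$. A *cell* is the set of integer points of a rational polytope in one residue class modulo $Q$.

***The* Accelerate *Algorithm.*** The input is $T$, $k$ and a rational probability vector $q\ge1/\Lambda$. Put $L=k+\lceil\Lambda+C\log^2T\rceil$ with $C$ large, and take $M$ from Theorem 3.

***Step 1 (Setting up cells).*** Layer $0$ of $\Omega_T$ has $\sigma(w)\le1$. There $G^q$ is $1$ or some $q_s$, according to $w$. Layer $j\ge1$ has $2^{j-1}<\sigma(w)\le2^j$. Split it by residues modulo $Q$, and further as follows.

- Split the range of each gauge into $O(M\log T)$ integer intervals, on each of which any two values satisfy $|f-f'|\le|f|/M$.
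- With $b=2^{\lceil j/2\rceil}$, split the range of each $\bar w_s$ into two half-lines beyond $\pm Lb$ and intervals of length $b/(2M)$.

Then process the layers in increasing order.

***Step 2 (Doubling).*** On layer $j+1$,
$$G^q(\alpha,w)=\sum_{\substack{0\le z\le w,\ \sigma(z)=2^j\\ \alpha-Az\ge1}}G^q(\alpha,z)\,G^q(\alpha-Az,w-z).$$
Both arguments lie in earlier layers of $\Omega_T$. Let $H$ denote this sum with the stored approximations in place of $G^q$.

***Step 3 (Fitting).*** On each cell, compute the least-squares approximation of $H$, over all points of the cell, by a polynomial of degree at most $L^{19}$.

***Step 4 (Rounding).*** Round the coefficients so that values on $\Omega_T$ change by at most $2^{-L}$, and store the result.

**Theorem 4** (Acceleration)**.** *For fixed $A$, Accelerate partitions $\Omega_T$ into cells and gives on each a rational polynomial within $2^{-k}$ of $G^q$. Its running time is polynomial in $k$, $\log T$, $\Lambda$ and the bit-length of $q$.*

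*Proof.* There are $L^{O(1)}$ cells. On a cell defined by a half-line, Hoeffding's inequality gives $G^q\le2^{-L}$. On any other cell of a layer $j\ge1$, all points are $M$-close to each other. By Theorem 3, on every cell $G^q$ is within $2^{-L}$ of a polynomial of the allowed degree.

Let $N=(T+1)^{h+m}$. Let $\varepsilon_j\in[2^{-L},1]$ bound the error up to layer $j$. Then $|H-G^q|\le3N\varepsilon_j$. Least-squares fitting is an orthogonal projection in $\ell^2$ of the cell, so the fit has error at most $\sqrt N(3N\varepsilon_j+2^{-L})$. We may thus take $\varepsilon_0=2^{-L}$ and $\varepsilon_{j+1}=5N^2\varepsilon_j$. The final error is at most $2^{-k}$ by the choice of $L$.

The normal equations involve sums of monomials, and of monomials times $H$, over a cell. Split the latter by the cells of the two factors in Step 2. They become sums of polynomials in $(\alpha,w,z)$ over polytopes, so Lemma 1 computes them.

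Use a maximal set of monomials that are linearly independent on the cell. Their Gram matrix is integral and nonsingular, and $|H|\le2$. Cramer's rule bounds the coefficients by $2^{L^{O(1)}}$, independently of $j$. After rounding, the bit-lengths are therefore polynomial in every layer. ∎

### 5.2 Composing the Summaries

**Lemma 5.** *Let $\mathcal P'\subseteq\mathcal P_R$ be a rational polytope with coordinates at most $T$, and let $q_j\ge1/\Lambda$ be rational probability vectors. Let $\psi$ be an affine function, nonnegative on $\mathcal P'$, whose coefficients are computable to any number of bits in polynomial time. Then*
$$\sum_{w\in\mathcal P'\text{ integral}}e^{-\psi(w)}\prod_jG_j^{q_j}(\alpha_j(w),w_j)$$
*can be computed within $2^{-k}$ in time polynomial in $k$, $\log T$, $\Lambda$ and the input length.*

*Proof.* It suffices to approximate each term within $O(2^{-k'})$, where $k'=k+\lceil C\log T\rceil$. Replace $\psi$ by a rational affine function within $2^{-k'}$ of it on $\mathcal P'$, and discard the half-space where this function exceeds $k'$. Replace the exponential by its Taylor polynomial of degree $10k'$, and each kernel by its summary from Theorem 4. There are $O(1)$ loops, hence polynomially many choices of one cell per loop. Apply Lemma 1 to each choice. ∎

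**Theorem 6** (Absolute precision)**.** *For every shape of flat counter programs, $\mathrm{vpf}$ can be computed within $2^{-k}$ in deterministic time polynomial in $k$, the input length and $1/p_{\min}$.*

*Proof.* Appendix B gives $T$ of polynomial bit-length such that restricting (1) to $\|w\|\le T$ loses at most $2^{-k-1}$. Apply Lemma 5 to each route, with $q_j=p_j/\sigma(p_j)$ and $\psi(w)=-\sum_j\sigma(w_j)\ln\sigma(p_j)$. ∎

The probabilities of forward forks, such as the hardware failure rates of [1], affect the running time only through their bit-length.

## 6. An Algorithmic Approach to Relative Precision

***Regular Programs.*** Fix $K\ge2$. A flat counter program is *$K$-regular at scale* $n\ge2$ if (R1) holds, and (R2) and (R3) hold for every route whose polyhedron contains an integer point.

- **(R1)** $p_{\min}\ge1/K$, and all reachable valuations have norm at most $Kn$.
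- **(R2)** *Guards are wide.* For every integral $w\in\mathcal P_R$ and every $j$, some integer vector $z$ has $\alpha_j(w)-A_jz\ge n/K$.
- **(R3)** *There is a robust witness.* Some integral $w^\circ\in\mathcal P_R$ has all coordinates in $[n/K,Kn]$. Moreover, each $w_j^\circ$ has an admissible path whose slacks after $i$ of its $t$ steps are at least $\min(i,t-i)/K$.

Condition (R3) asks for one violating run, however unlikely, that uses every increment often and keeps away from the boundary except near its ends. For a single loop, (R2) follows from (R3) after enlarging $K$, by taking the midpoint of that run. The race is regular for large $n$: evenly interleave about $n/2$ jumps of the hare with $n/20$ rests.

***Changing the Probabilities.*** Fix a route that has an integer point and at least one vector $w_j$. Add the constraints $\|S_jw_j\|\le2Kn$ to its polyhedron and call the result $\mathcal P$. By (R1), this does not change $Z_R$. For a tuple $q=(q_j)$ of positive probability vectors, put
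$$\Phi(w,q)=\sum_{j,s}w_{js}\ln\frac{q_{js}}{p_{js}},\qquad F(w)=\sup_q\Phi(w,q),\qquad I=\inf_{w\in\mathcal P}F(w)\ge0.$$
The term of $Z_R$ indexed by $w$ equals $e^{-\Phi(w,q)}\prod_jG_j^{q_j}$. The quantity $e^{-I}$ is a Chernoff-type estimate, which plays the role of the exponential bounds of [1]. The next proposition shows that it is accurate enough to serve as a unit of measurement.

**Proposition 7** (Proof in Appendix C)**.** *For $K$-regular programs there are constants $\Lambda$ and $C$ such that*

1. *some $q^*\ge1/\Lambda$ satisfies $\Phi(\cdot,q^*)\ge I$ on $\mathcal P$;*
2. *$Z_R\ge\exp(-I-C\log^2n)$.*

***The* LogViol *Algorithm.*** Discard the routes without integer points, using Lenstra's algorithm [10]. The others have $Z_R>0$ by (R3), and $Z_R=1$ if there is no vector $w_j$. Treat each remaining route as follows.

***Step 1 (Truncating).*** Let $b$ be the input length, $T=Cn^2(n+k+b)$ and $\mathcal P_T=\{w\in\mathcal P:\|w\|\le T\}$.

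***Step 2 (Optimizing).*** Let $\gamma(q)=\min_{w\in\mathcal P_T}\Phi(w,q)$. Find a rational tuple $q\ge1/(2\Lambda)$ with $\gamma(q)\ge I-1$, and a rational number $\tilde\gamma\in[\gamma(q)-1,\gamma(q)]$.

***Step 3 (Summing).*** Apply Lemma 5 to $\mathcal P_T$, $q$ and $\psi=\Phi(\cdot,q)-\tilde\gamma$, with $k+C\log^2n$ bits of precision. If the result is $Y$, return $\ln Y-\tilde\gamma$ as the estimate of $\ln Z_R$.

**Theorem 8** (Relative precision)**.** *Fix a shape and $K$. Given $k$, $n$ and a flat counter program that is $K$-regular at scale $n$, one can decide whether $\mathrm{vpf}>0$, and if so compute $\ln\mathrm{vpf}$ within $2^{-k}$. The algorithm is deterministic and runs in time polynomial in $k$, $\log n$ and the input length.*

*Proof.* Choose a coordinate that a given loop can change, and let $Y_t$ be its displacement after $t$ independent increments. Then $\mathbb EY_t^2\ge t/K$ and $\mathbb EY_t^4\le C(\mathbb EY_t^2)^2$. By the Paley–Zygmund inequality and (R1), from any reachable valuation the loop is left within $Cn^2$ iterations with probability at least $1/C$. The witness gives $Z_R\ge e^{-Cn}$, and $\pi_R\ge2^{-b}$. So Step 1 loses at most a fraction $2^{-k-4}$ of $Z_R$.

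The function $\gamma$ is concave and is a minimum over $O(1)$ vertices. It is $O(T)$-Lipschitz where $q\ge1/(2\Lambda)$, and $\gamma(q^*)\ge I$. Hence the ellipsoid method [9] performs Step 2 in polynomial time.

Since $\tilde\gamma\ge I-2$, Proposition 7 shows that the sum in Step 3 is at least $e^{-C\log^2n}$. Its absolute error is thus a relative error of at most $2^{-k-4}$. Finally, combine the routes by (1), factoring out the largest term. ∎

**Corollary 9** (Proof in Appendix C)**.** *Fix a finite set $\mathcal S\subset\mathbb Z^d$ that lies in no closed half-space through the origin, and a rational polyhedral cone $\mathcal K$. Suppose that some $\mathcal S$-walk in $\mathcal K$ leads from $0$ to an interior point, and some such walk leads from an interior point to $0$. Let $e_n$ count the $\mathcal S$-walks of length $n$ in $\mathcal K$ from $0$ to $0$. One can decide whether $e_n>0$, and if so compute $\ln e_n$ within $2^{-k}$, in time polynomial in $k$ and $\log n$.*

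## 7. Hardness Results

**Proposition 10.** *There are fixed shapes with one loop and fixed probabilities for which (a) deciding $\mathrm{vpf}>0$ is PSPACE-hard, and (b) deciding $\mathrm{vpf}>1/2$ is undecidable.*

*Proof.* Take a vector addition system with states (VASS) that has $N$ transitions, and assume that self-loops have been subdivided. Use one variable per counter and one indicator variable per state. The loop has guard $x\ge0$ and $N+1$ equally likely forks: an increment for each transition, and an exit. An increment that is not enabled in the VASS makes the guard false. So each VASS run of length $t$, followed by the exit, has probability $(N+1)^{-t-1}$.

(a) Declare a violation when the exit is taken in a given target configuration. There is a fixed VASS whose reachability problem for binary configurations is PSPACE-hard [12].

(b) Take a two-counter machine for which halting on a given input is undecidable, and add a sign, initially $+$, to its state. Replace each instruction by VASS paths of length two. Increments and the positive branches of tests are simulated directly. A zero branch gets two paths. One does nothing. The other decrements the counter, restores it and flips the sign.

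The two paths cancel when the counter is positive, and only the first exists when it is zero. By induction, the signed number of runs of length $2t$ to a configuration is $1$ if the machine is there after $t$ steps, and $0$ otherwise. Declare a violation on exit in (halt, $+$), terminate on exit in (halt, $-$), and toss a fair coin in all other cases. The loop ends almost surely, so $\mathrm{vpf}>1/2$ exactly when the machine halts. ∎

## 8. Related Works

***Bounds on Violation Probabilities.*** The methods of [1, 2, 3] apply to more programs than ours and are practical, but their accuracy is limited by the template. Zaiser, Murawski and Ong [15] obtain converging bounds by unrolling loops.

***Exact Inference for Loops.*** Haase et al. [13] synthesize rational generating functions for occupation measures. Ma et al. [14] introduce loop kernels that cover all inputs at once, synthesize rational ones, and derive D-finite outputs. Our summaries serve the same compositional purpose. They are approximate, but exist for every counter loop, including quadrant walks whose series are not D-finite [20].

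***Probabilistic Counter Automata.*** For one counter, Stewart, Etessami and Yannakakis [16] approximate termination probabilities in time polynomial in the input length and the number of digits. Brázdil et al. [17] approximate zero-reachability probabilities for several counters, without a polynomial bound. Both models allow control structures that are not flat.

***Walks in Cones.*** Denisov and Wachtel [18] determine first-order asymptotics, and Garbit and Raschel [19] determine exponential rates. The change of measure in Section 6 is Cramér's, which these works also use. Corollary 9 gives any requested precision at a given $n$.

***Numerical Methods.*** Choosing a step size from the distance to the boundary is the idea of Muller's walk on spheres [21], whose number of steps was analysed by Binder and Braverman [22]. High-degree polynomials on geometrically graded cells come from $hp$-approximation, which gives polylogarithmic representations for elliptic equations in polygons [23]. Our setting additionally requires exact lattice effects, arbitrary drift and varying guards.

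## 9. Conclusion and Future Work

For flat counter programs of fixed shape, with increment probabilities bounded away from zero, violation probabilities are computable to any absolute precision in polynomial time. For regular programs the same holds for relative precision. It remains open whether the dependence on $1/p_{\min}$ can be made polylogarithmic, and whether relative precision extends to thin guards under a connectivity assumption.

## A. Proofs of Section 4

Probabilities refer to the walk whose unit steps have law $q\ge1/L$. For $p\in\mathbb N^m$, the probability that it visits $p$ is
$$g(p)=\sigma(p)!\prod_s\frac{q_s^{p_s}}{p_s!}.$$

### A.1 The Kernel without a Guard

**Lemma 11.** *Let $p\in\mathbb N^m$, $\ell=\sigma(p)\ge L^5$ and $\|\bar p\|\le2L\sqrt\ell$. There is a polynomial $f$ of degree at most $L$ with the following property. If $u\in\mathbb Z^m$, $\|\bar u\|\le\sqrt\ell/L^5$ and $|\sigma(u)|\le\ell/L^5$, then $p+u\ge0$ and $|f(u)-g(p+u)|\le3\cdot4^{-L}g(p+u)$.*

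*Proof.* Extend $\varphi=\ln g$ holomorphically by the Gamma function. Let $z=p+\zeta u$ with $\zeta\in\mathbb C$ and $|\zeta|\le4$. Then $\sigma(z)=\ell(1+O(L^{-5}))$ and $z_s=\sigma(z)q_s(1+\eta_s)$, where $\eta_s=O(L^2/\sqrt\ell)$ and $\sum_sq_s\eta_s=0$. In particular $\operatorname{Re}z_s>0$.

Since $(\ln\Gamma)'(y+1)=\ln y+O(1/|y|)$ in the right half-plane, we have $\partial_s\varphi(z)=-\eta_s+O(L^4/\ell)$. Hence
$$u\cdot\nabla\varphi(z)=-\bar u\cdot\eta+O(\|u\|L^4/\ell)=O(1/L),$$
and $|\varphi(z)-\varphi(p)|\le1$. Let $f$ be the Taylor polynomial of degree $L$ of $g$ at $p$. Cauchy's estimate in $\zeta$ bounds its error by $4^{-L}g(p)\le3\cdot4^{-L}g(p+u)$. ∎

### A.2 Typical Paths

A path is *typical* if it satisfies both conditions below.

- **(E1)** $\|\bar X_j-\bar X_{j'}\|\le L\sqrt{|j-j'|}$ for all $j,j'$.
- **(E2)** For each $i$ and each $D\in\{2,4,\dots,2^L\}$, the times at which slack $i$ is below $D$ can be covered by $L^8$ intervals of length $D^2$.

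If (E1) holds, $j_0\le j\le j_1$ and $j=(1-\theta)j_0+\theta j_1$, then
$$\|X_j-(1-\theta)X_{j_0}-\theta X_{j_1}\|\le2L\sqrt{\min(j-j_0,\,j_1-j)}.\tag{2}$$

**Lemma 12.** *For any initial slacks and any length at most $2^{L+1}$, the probability that the path fails (E1), or is admissible and fails (E2), is at most $4^{-L}$.*

*Proof.* By Hoeffding's inequality, (E1) fails with probability at most $C4^Le^{-2L^2}$. Fix $i$ and $D$, and let $\nu=-a_i\cdot q$ be the drift of slack $i$.

If $\nu\ge1/(L^2D)$, then on an admissible path with (E1) the slack at any time $j\ge L^8D^2$ is at least $\nu j-CL\sqrt j\ge D$. This gives the cover.

Otherwise, start at a slack below $D$ and take $L^2D^2$ steps. The final slack has mean below $2D$. If the entries of $a_i$ are not all equal, each step has variance at least $1/(2L)$, so the final standard deviation is at least $D\sqrt{L/2}$. By the Berry–Esseen theorem, the final slack is nonpositive with probability at least $1/3$. If the entries are equal, then $\nu$ is a negative integer and this event is certain.

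Mark the first time with slack below $D$, then the first such time at least $L^2D^2$ later, and so on. By the Markov property, the path is admissible with more than $L^2$ marks with probability at most $(2/3)^{L^2}$. With at most $L^2$ marks, the cover exists. Sum over $i$ and $D$. ∎

### A.3 Skeletons and Shifts

Fix the point $(\alpha,w)$ of Theorem 3 and put $t=\sigma(w)$. Suppose first that $t<L^{40}$. Then every close point has $w'=w$, and has $\alpha_i'=\alpha_i$ whenever $\alpha_i<M$. The other rows cannot be violated in $t$ steps. So $G^q$ is constant on the close points.

Assume from now on that $t\ge L^{40}$, and put
$$\rho=\sqrt t/L^6,\qquad\tau=\lfloor t/L^{16}\rfloor,\qquad J=L^{17},\qquad\ell(r)=\max(1,\lfloor r^2/L^4\rfloor).$$
Thus $\ell(\rho)=\tau\ge L^{24}$. Let $d(z)=\alpha-Az$, and call $\min_id_i(z)$ the *depth* of $z$.

***Skeletons.*** Place a *front* pointer at $0$ and a *back* pointer at $w$. Their *gap* is $\sigma(\text{back}-\text{front})$. While the gap exceeds $2\tau$, make the following *move*.

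1. Let $z$ be the back pointer if its depth is below $\rho$, and the front pointer otherwise.
2. Put $r=\min(\operatorname{depth}z,\rho)$.
3. Choose a *piece* $p$ with $\sigma(p)=\ell(r)$. Move the pointer to $z'=z-p$ if it is the back pointer, and to $z'=z+p$ otherwise.

Let $\lambda\ge1/2$ be the ratio of the new gap to the old one. The product of these ratios over all moves is at least $\tau/t$. The final difference of the pointers is the *central piece*, of length in $(\tau,2\tau]$. A *skeleton* is an outcome with the following properties.

- **(S1)** All visited points have positive depth. All pieces lie in $\mathbb N^m$ and satisfy $\|\bar p\|\le2L\sqrt{\sigma(p)}$.
- **(S2)** Each move with $\ell(r)\ge2$ has $d_i(z')\ge(\lambda-1/J)d_i(z)-r/10$ for all $i$.
- **(S3)** There are at most $J$ moves, and both pointers end at depth at least $\rho/4$.

The set of skeletons is finite and does not depend on the choice of a close point. Condition (S2) implies $d_i(z')\ge d_i(z)/3$. For a move of length one, (S1) implies $d_i(z')\ge d_i(z)/C$.

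***Bases.*** Each pointer carries a basis $\mathcal B$ of $\mathbb R^m$, chosen from the rows of $A$ and of the identity. Initially it consists of the rows of the identity.

Before a move from $z$, choose the least $r^*\in\{r,rJ,\dots,rJ^h\}$ such that no $d_i(z)$ lies in $(r^*,Jr^*]$. It exists because there are only $h$ slacks. Call row $i$ *near* if $d_i(z)\le r^*$, and *far* otherwise. Scan the near rows by increasing slack and then the rows of $\mathcal B$, breaking ties by index. Keep each row that is independent of those already kept. This gives the basis $\mathcal B'$ carried at $z'$.

***Shifts.*** Let $(\alpha',w')$ be close to $(\alpha,w)$. Put $\delta=\alpha'-\alpha$ for the front pointer and $\delta=\beta'-\beta$ for the back pointer. Let $v_{\mathcal B}$ solve $a_i\cdot v=\delta_i$ for the rows of $A$ in $\mathcal B$, and $v_s=0$ for the rows of the identity in $\mathcal B$.

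The *shift* of a pointer is $v_{\mathcal B}$ at the front and $w'-w+v_{\mathcal B}$ at the back. Shifts are integral by the choice of $Q$. For a given skeleton they are linear in $(\alpha'-\alpha,w'-w)$. With respect to $\alpha'$, the slacks at the shifted pointer are
$$d(z)+\Delta,\qquad\text{where }\Delta=\delta-Av_{\mathcal B}.$$
For a move, write $u=v_{\mathcal B'}-v_{\mathcal B}$ and $\Delta'=\Delta-Au$. Both are determined before the piece is chosen.

**Lemma 13.** *After at most $J$ moves that satisfy (S1) and (S2), both pointers have $|\Delta_i|\le d_i/L^{32}$ for all $i$. The next move has $\|u\|\le r/L^{32}$ and $|\Delta_i'|\le d_i(z)/L^{32}$.*

*Proof.* For a pointer $z$, let $\varepsilon=\max_i|\Delta_i|/d_i(z)$. Initially $\varepsilon\le1/M$.

A row of $\mathcal B'$ that also lies in $\mathcal B$ annihilates $u$. Any other row $a_i$ of $\mathcal B'$ is near and has $a_i\cdot u=\Delta_i$. Hence $\|u\|\le C\varepsilon r^*$.

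A near row in $\mathcal B'$ has $\Delta_i'=0$. A near row $i$ outside $\mathcal B'$ forms a circuit $c$ with near rows of $\mathcal B'$ whose slacks are at most $d_i(z)$. Therefore
$$|c_i\Delta_i'|=|c\cdot\Delta'|=|c\cdot(\alpha'-\alpha)|\le\frac{|c\cdot\alpha|}M=\frac{|c\cdot d(z)|}M\le\frac{Cd_i(z)}M.$$

A far row has $d_i(z)>Jr^*$. So $|\Delta_i'|\le(1+C/J)\varepsilon d_i(z)$, and $d_i(z')\ge(\lambda-C/J)d_i(z)$ for moves of any length.

The value of $\varepsilon$ after the move is thus at most $\max\{C/M,\ (1+C/J)\varepsilon/\lambda\}$. After at most $J$ moves, $\varepsilon\le Ct/(\tau M)\le L^{17}/M$. The claims follow from $r^*\le rL^{17h}$ and $M=L^{17h+50}$. ∎

Two consequences will be used. First, $u$ is integral, so
$$u=0\ \text{ if }r<L^{32};\qquad\text{otherwise }\ \ell(r)\ge L^{59}\ \text{ and }\ \|u\|\le\sqrt{\ell(r)}/L^{29}.\tag{3}$$
Second, the norms of the vectors $u$ sum to $O(\rho/L^{15})$. So the difference $u^\circ$ between the shifts of the back and front pointers always satisfies
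$$\|\bar u^\circ\|\le\sqrt\tau/L^{12},\qquad|\sigma(u^\circ)|\le\tau/L^{24}.\tag{4}$$

### A.4 Proof of Theorem 3

Fix a close point $(\alpha',w')$. Admissibility now refers to $\alpha'$. For a skeleton $\mathfrak s$, let $E_{\mathfrak s}$ be the set of paths for $w'$ that visit all its shifted points. Its shifted pieces have the form $p+u_p$, where $u_p=\pm u$ for a move and $u_p=u^\circ$ for the central piece. By (3), (4) and Lemma 11 they are nonnegative, so
$$\Pr[E_{\mathfrak s}]=\prod_pg(p+u_p).$$

***Claim 1: the sets $E_{\mathfrak s}$ are disjoint.*** At the first move where two skeletons differ, they use the same length and the same shift. Their new shifted points are distinct and have the same value of $\sigma$. No path visits both.

***Claim 2: a path in $E_{\mathfrak s}$ that satisfies (E1) is admissible.*** By Lemma 13, the slacks at a shifted point are at least $d(z)/2>0$. A piece of length one has $u=0$ and no interior points. A longer piece of a move has slacks at least $r/6$ at both shifted ends. By (2), the path stays within $CL\sqrt{\ell(r)}\le Cr/L$ of the segment between them. The central piece is treated in the same way, using (S3) and $\sqrt\tau\le\rho/L^2$.

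***Claim 3: every typical admissible path for $w'$ lies in some $E_{\mathfrak s}$.*** We construct the moves one by one, keeping the shifted pointers on the path. Suppose that fewer than $J$ moves have been made, all satisfying (S1) and (S2), and that the gap exceeds $2\tau$. The next move has a prescribed length and a prescribed new shift. These determine the time $\sigma$ of the new shifted point. By (3) and (4), this time lies between those of the shifted pointers. Take the point of the path at that time, and subtract the shift to obtain $z'$.

The piece satisfies (S1) by (E1) and (3). Here nonnegativity is clear if $u=0$, and otherwise follows from $\ell/L>2L\sqrt\ell$.

Suppose that $\ell(r)=1$. If $d_i(z)<L^{32}$, then the integer $\Delta_i'$ is zero, and $d_i(z')>0$ by admissibility. Otherwise $d_i(z')\ge L^{32}-C>0$.

Suppose that $\ell(r)\ge2$. By (4), the ratio $\lambda'$ of the shifted gaps is $\lambda+O(L^{-24})$. Apply (2) between the two shifted pointers. The opposite pointer has positive slacks, so
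$$d_i(z')+\Delta_i'\ge\lambda'\,(d_i(z)+\Delta_i)-Cr/L.$$
With Lemma 13 this gives (S2), and hence positive depth.

Next we count the moves. At most $t/\tau\le2L^{16}$ of them have $r=\rho$. For a move with $r<\rho$, some slack $i$ at its shifted starting point lies in $[r/2,2r]$. Choose a power of two $D$ such that this slack lies in $[D/2,D)$. Then $2\le D\le2^L$, and the shifted piece has length at least $D^2/(64L^4)$. The shifted pieces do not overlap, so by (E2) each pair $(i,D)$ accounts for $O(L^{12})$ moves. Thus at most $L^{14}$ moves have $r<\rho$, and the construction ends in fewer than $J$ moves.

All moves of the back pointer come first and have $r<\rho$. Their total length is at most $L^{14}\tau\le t/L^2$. So this pointer stops at depth at least $\rho$, and its shifted time is at least $t/2$. The final shifted front pointer precedes it by at most $3\tau$ steps. Apply (2) between time $0$ and the shifted back pointer. The slacks at the shifted front pointer are then at least $\rho/2$, which gives (S3). The central piece satisfies (S1) by (E1) and (4). This proves Claim 3.

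The three claims and Lemma 12 give
$$\Bigl|G^q(\alpha',w')-\sum_{\mathfrak s}\prod_pg(p+u_p)\Bigr|\le4^{-L}.$$
For a move with $r<L^{32}$, the factor equals $g(p)$ at all close points. Replace every other factor by the polynomial of Lemma 11, which applies by (3) and (4). Each $u_p$ is linear in $(\alpha'-\alpha,w'-w)$, so the result is a single polynomial in $(\alpha',w')$ of degree at most $(J+1)L\le L^{19}$. Each product changes by a relative amount $O(J4^{-L})$, and the products sum to at most $1$ by Claim 1. The total error is at most $2^{-L}$. ∎

## B. Proofs of Section 5

It remains to justify the truncation in Theorem 6. Let $2^b$ bound a common denominator of the probabilities. Suppose that a loop is entered with slacks at most $N$. We bound the probability that it takes more than $T$ increments and is then left.

If the loop has a forward fork, this probability is at most $(1-2^{-b})^T$. Otherwise some slack must first become nonpositive after time $T$. That slack is a one-dimensional walk with bounded steps. Let $\nu$ be its drift.

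- If $\nu\ne0$, then $|\nu|\ge2^{-b}$. At the crossing time the slack lies in $[-C,0]$. For $T\ge CN2^b$, Hoeffding's inequality bounds the probability by $\sum_{j>T}2\exp(-4^{-b}j/C)$.
- If $\nu=0$, each step has variance at least $2^{-b}$. Let $U>N$. By optional stopping, the slack reaches $U$ before becoming nonpositive with probability at most $(N+C)/U$. It leaves $(0,U)$ in expected time at most $2^b(U+C)^2$. The probability is therefore at most $(N+C)/U+2^b(U+C)^2/T$.

In every case, error $2^{-k-C}$ is achieved with $\log T=O(k+b+\log N)$. Apply this to the loops in order. Each bound $T$ gives a bound of polynomial bit-length on the slacks at the next loop. There are $O(1)$ loops, so the largest $T$ has polynomial bit-length. ∎

## C. Proofs of Section 6

### C.1 Paths between Interior Points

**Lemma 14.** *Let $q\ge1/\Lambda$. There is $D_0$, depending only on $A$ and $\Lambda$, such that for every $C_1$ there is $C_2$ with the following property for all large $n$. Let $y\in\mathbb N^m$, $t=\sigma(y)\le3n^2$ and $\|\bar y\|\le C_1\sqrt t$. Suppose that the slacks at $0$ and $y$ are at least $D_0$, and that some integer point has slacks at least $n/K$. Then $G^q(\alpha,y)\ge\exp(-C_2\log^2n)$.*

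*Proof.* A uniformly random path for $p$ stays within $O(\sqrt{\sigma(p)})$ of the segment from $0$ to $p$ with probability at least $1/2$. This follows from the maximal inequality for sampling without replacement [11], applied to each coordinate from both ends. So there is $C_3$ such that at least half of the paths for a piece $p$ are admissible whenever the slacks at both its ends exceed $C_3\sqrt{\sigma(p)}$.

Choose $\ell_0$ large in terms of $A$ and $\Lambda$. Let $D_0$ exceed $3C_3\sqrt{\ell_0}$ and the $\ell^1$-norms of the rows of $A$.

Some path for $y$ stays within distance $1$ of the segment from $0$ to $y$: follow the points $\lfloor\theta y\rfloor$, $0\le\theta\le1$, one coordinate at a time. This path is admissible, which settles the case of bounded $t$. We may therefore assume that $t\ge8\ell_0$ and $y\ge t/(2\Lambda)$.

Fix a small constant $\eta>0$, and let $\ell^*$ be the largest number $2^a\ell_0$ not exceeding $\min(t/8,\eta n^2)$. Cut intervals of lengths $\ell_0,2\ell_0,\dots,\ell^*$ from both ends of $[0,t]$. Cut the rest into $O(1)$ equal intervals with length in $[\ell^*,2\ell^*]$. This gives $O(\log n)$ intervals $[t_{i-1},t_i]$ of lengths $\ell_i$, and adjacent lengths differ by a factor of at most $2$.

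Each point $(t_i/t)y$ has positive slacks. For small $\eta$, Lemma 2 gives an integer point $z_i$ within $O(\sqrt{\ell_i})$ of it whose slacks are at least $3C_3\sqrt{\ell_i}$. At the two ends take $0$ and $y$. The piece
$$p_i=z_i-z_{i-1}=(\ell_i/t)y+O(\sqrt{\ell_i})$$
is nonnegative and has length in $[\ell_i/2,2\ell_i]$, by the choice of $\ell_0$. So at least half of its paths are admissible.

Moreover $\|\bar p_i\|\le(C_1+C)\sqrt{\ell_i}$. We have the standard multinomial bound
$$g(p)\ge(\sigma(p)+1)^{-m}\exp\bigl(-\sigma(p)\,\mathrm{KL}(p/\sigma(p)\,\|\,q)\bigr).$$
Since $\mathrm{KL}\le\chi^2$, it gives $g(p_i)\ge n^{-C'}$, with $C'$ depending on $C_1$. Multiply over the $O(\log n)$ pieces. ∎

### C.2 Proof of Proposition 7

***Part 1.*** The function $\Phi$ is linear in $w$ and concave in $q$. Let $T\ge Kn$ and $\eta\in(0,1)$. The minimax theorem on the compact convex set $\mathcal P_T$ gives $q$ with $\Phi(\cdot,q)\ge I-\eta\ge-1$ on $\mathcal P_T$. At the witness this yields
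$$\sum_{j,s}w_{js}^\circ\ln(1/q_{js})\le1+\sum_{j,s}w_{js}^\circ\ln K\le Cn.$$
Since $w^\circ\ge n/K$, we get $q\ge1/\Lambda$ for a constant $\Lambda$. Let $q^*$ be a limit point as $T\to\infty$ and $\eta\to0$.

***Part 2.*** For bounded $n$ the witness alone suffices, as $I\ge0$. Let $n$ be large, and take deviations with respect to $q^*$.

*A short near-optimal point.* Choose a real $w\in\mathcal P$ with $F(w)\le I+1$, and put $t_j=\sigma(w_j)$. Then
$$\sum_jt_j\,\mathrm{KL}(w_j/t_j\,\|\,q_j^*)=F(w)-\Phi(w,q^*)\le1,$$
so $\|\bar w_j\|\le\sqrt{2t_j}$ by Pinsker's inequality.

Suppose that $t_j>n^2$. Choose $y$ with $S_jy=S_jw_j$ and $\|y\|\le Cn$. Then $v=w_j-y$ is nonnegative and $S_jv=0$. Apart from nonnegativity, the constraints of $\mathcal P$ involve $w_j$ only through $S_jw_j$. Hence $v$, placed in block $j$, is a recession direction of $\mathcal P$, and Part 1 forces $\Phi(v,q^*)\ge0$. Replace $w_j$ by
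$$y+(n^2/t_j)v=n^2q_j^*+O(n).$$
This stays in $\mathcal P$ and does not increase $\Phi(\cdot,q^*)$. We may thus assume that $\Phi(w,q^*)\le I+1$, and that $t_j\le2n^2$ and $\|\bar w_j\|\le C\sqrt{t_j}$ for all $j$.

*Rounding.* Let $\kappa=\lceil KD_0\rceil$, with $D_0$ valid for all loops. Call the first $\kappa$ steps of the witness path in a loop its *prefix*, and the last $\kappa$ steps its *suffix*. Impose on $w'\in\mathcal P$ the following conditions.

- $w'\ge2\kappa$.
- Each prefix is admissible from the slacks $\alpha_j(w')$, and ends with slacks at least $D_0$.
- Each suffix is admissible when it ends at $w_j'$, and begins with slacks at least $D_0$.

These conditions only change the right-hand sides of inequalities of $\mathcal P$, by $O(1)$. The witness satisfies them. By Lemma 2 there is an integer solution $w'=w+O(1)$.

Remove the prefix and suffix counts from $w_j'$. The remainder satisfies the hypotheses of Lemma 14, by the bounds above and (R2). Each prefix and suffix has probability at least $\Lambda^{-\kappa}$ under $q^*$. Therefore
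$$Z_R\ge e^{-\Phi(w',q^*)}\prod_jG_j^{q_j^*}(\alpha_j(w'),w_j')\ge\exp(-I-C\log^2n).\qquad∎$$

### C.3 Proof of Corollary 9

Use a loop that starts at $x=0$, adds a uniformly chosen step and advances a clock, while $x\in\mathcal K$ and the clock is below $n$. Declare a violation if it ends with $x=0$ at time $n$. Then $\mathrm{vpf}=e_n/|\mathcal S|^n$. Bounded $n$ can be handled directly, and (R1) is clear. As there is one loop, it remains to check (R3) for large $n$.

Consider a route that has an integer point and whose last step is $s$. Then $-s\in\mathcal K$. Let the given walks lead from $0$ to $v$ and from $v'$ to $0$, with $v$ and $v'$ interior. Put $j=\lfloor\eta n\rfloor$ for a small constant $\eta$. The witness begins with $j$ copies of the first walk. It ends with $j$ copies of the second, which lead from $jv'-s$ to $-s$. Both parts stay in $\mathcal K$, and their slacks grow linearly away from the two ends.

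The middle part must lead from $jv$ to $jv'-s$ and bring the total length to $n-1$. These are linear equations on its step counts. Since $\mathcal S$ lies in no closed half-space, some positive probability vector on $\mathcal S$ has mean zero. So for small $\eta$ there is a real solution with all entries $\Theta(n)$. There is also an integer solution, possibly with negative entries: subtract the counts of the two outer parts from the integer point of the route. By Lemma 2 there is an integer solution with all entries $\Theta(n)$.

Order these steps so that the walk stays within $O(1)$ of the segment from $jv$ to $jv'-s$. There the slacks of the cone are $\Omega(n)$. The slack of the clock always exceeds the number of remaining steps. Hence (R3) holds with $K$ independent of $n$, and Theorem 8 applies. ∎
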